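\documentclass[11pt]{article}
\usepackage[colorlinks]{hyperref}
\usepackage[toc,page]{appendix}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\hosts}{\mathfrak{G}_{\Delta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}

\title{Finding the Source of a Diffusion in an Unknown Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a diffusion on an infinite host tree whose degrees are bounded and at least three. The likelihood of a candidate source depends on how many uninfected neighbors each infected node has. The standard estimators ignore these numbers and can be arbitrarily wrong when the host is irregular. We ask how much is lost by an observer who sees only the unlabeled infection tree, and we prove that asymptotically nothing is lost. A single function of the unlabeled tree approximates the exact normalized likelihood in total variation, uniformly over all sources and all hosts with a given degree bound. On every unimodular host in this class, the resulting confidence sets asymptotically match the best sets available to an observer who knows the host. The proof recovers infection times from the length of a random descent, and then uses log-concavity to show that the remaining noise costs no information. We also give examples showing that the hidden degrees affect the likelihood by a constant factor, and that the result fails for unbounded degrees.
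\end{abstract}

\section{Introduction}

An investigator who traces a rumor or an infection learns who was reached and which of those individuals were in contact. The contacts that did not lead to transmission are much harder to observe. It is therefore natural to ask what can be said about the origin of a diffusion when the network that carried it is unknown.

Shah and Zaman~\cite{SZ11} showed that on a regular tree, the likelihood of the source is a function of the unlabeled infection tree, which they called rumor centrality. Building on the work of Bubeck et al.~\cite{BDL} on attachment trees, Khim and Loh~\cite{KL} proved that on regular trees, rumor centrality and the centroid both give confidence sets whose size does not grow with the infection. Crane and Xu~\cite{CX} identified the optimal sets, and Addario-Berry et al.~\cite{ABFKLT} showed that their size at level $1-\epsilon$ is $\exp(\Theta(\sqrt{\log(1/\epsilon)}))$.

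Less is known when the host is irregular. Shah and Zaman~\cite{SZ16} proved that rumor centrality finds the source with probability bounded away from zero on Galton--Watson trees and on certain balanced trees of polynomial growth. They also pointed out that the edges from infected to uninfected nodes carry further information, which their estimator does not use. Dawkins et al.~\cite{DLX} construct valid confidence sets on general networks, but the network must be known. The closest precedent for our question is an example of Khim and Loh~\cite[Section 4]{KL}, in which two regular trees of different degrees are joined by an edge. If the source is on the sparser side, both classical estimators come to prefer the junction to the source, however far apart the two are. The remedy offered there is to cut the host at the junction, which again uses knowledge of the host. The example leaves open whether the fault lies with those two estimators or with the unlabeled tree itself.

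We show that the fault lies with the estimators. First, we construct confidence sets of bounded size from the unlabeled tree that work on every host with degrees between $3$ and $\Delta$. Our main result is that the unlabeled tree asymptotically determines \emph{the entire normalized likelihood} that an observer who knows the host would compute. No homogeneity or randomness of the host is assumed. To our knowledge, such a statement was previously available only for regular hosts.

Section~\ref{SecBackground} defines the model and the estimators, and Section~\ref{SecMain} states the results. Section~\ref{SecExamples} gives two examples that mark their limits. The theorems are proved in Section~\ref{SecProofs} from lemmas established in the appendices, and Section~\ref{SecDiscussion} lists open questions.

\section{Background and Estimators}
\label{SecBackground}

Let $\hosts$ be the class of infinite trees with all degrees in $[3,\Delta]$. A diffusion on a host $\GG$ with source $s$ starts from $T_1=\{s\}$, and $T_{n+1}$ is obtained by adding a uniformly chosen neighbor of $T_n$. We write $\PP_s$ and $\E_s$ for its law and expectation. For a subtree $T\subset\GG$ with $n$ vertices, abbreviate $\PP_v\{T_n=T\}$ to $\PP_v(T)$. The \emph{normalized likelihood} is
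\[
\pi^{\GG}_T(v)=\frac{\PP_v(T)}{\sum_{u\in T}\PP_u(T)}.
\]
It depends on the host degrees of the vertices of $T$, which cannot be read from $T$. A \emph{shape rule} $\hat\pi$ assigns to every finite tree $T$ a probability vector $\hat\pi_T$ on its vertices, in a way that commutes with isomorphisms. Thus a shape rule sees only the unlabeled tree.

We use the usual continuous-time representation. The edges carry independent mean-one exponential delays, and the infection time of a vertex is the sum of the delays on its path from the source. Then $T_n$ consists of the first $n$ vertices infected. For a rooted tree $Q$, let $Q(a)$ be the subtree infected by time $a$ when the source is the root, and let $Q_y$ be the subtree formed by $y$ and its descendants. We write $(T,u)$ for $T$ rooted at $u$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\Delta$ and may change from line to line.

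The size of a subtree is a poor guide to its age, because the growth rate depends on the host. We use another statistic. A \emph{descent} in a finite rooted tree $S$ starts at the root and moves to a uniformly chosen child until it reaches a vertex with no children, as in Knuth's method for exploring search trees~\cite{Knuth}. Denote it by $\zeta_0,\dots,\zeta_N$, and define the \emph{descent depth}
\[
D(S)=\E^{\zeta}[N].
\]
Each edge of a path chosen without regard to the delays takes unit time on average, whatever the degrees. We therefore expect $D(Q(a))$ to be close to $a$.

Our first estimator compares vertices in pairs. Let $u=x_0,\dots,x_k=v$ be a path in a finite tree $T$, with $k\ge3$, and put $q=\lfloor k/3\rfloor$. Delete the edges of the path, and let $D^{(i)}$ be the descent depth of the component of $x_i$, rooted at $x_i$. We say that $u$ \emph{beats} $v$ if
\[
\operatorname{med}\big(D^{(1)},\dots,D^{(q)}\big)>\operatorname{med}\big(D^{(k-q)},\dots,D^{(k-1)}\big),
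\]
where the median is the $\lceil q/2\rceil$-th smallest value. If $\dist(u,v)<3$, neither vertex beats the other. A \emph{descent center} of $T$ is a minimizer of
\[
\rho_T(u)=\max\{\dist(u,v): v\in T,\ u\text{ does not beat }v\}.
\]
This way of combining pairwise tests is borrowed from Birg\'e~\cite{Birge}.

For the second estimator, we must remove from $D$ a bias of constant order, which is caused by the hidden degrees. Suppose the root of $Q$ has $k\geq1$ children, of which $j(b)$ lie in $Q(b)$. Put
\begin{equation}
\label{EqGamma}
\chi^Q(b)=\Big(1-\frac{j(b)}{k}\Big)D(Q(b)),\qquad \gamma(Q)=\E\int_0^\infty\chi^Q(b)\,db,
\end{equation}
with $\chi^Q=0$ if $Q$ is a single vertex. The expectation refers to a fresh diffusion on $Q$, so $\gamma(Q)$ is a deterministic function of the shape of $Q$. For an integer $\ell\ge1$, the \emph{corrected descent depth} is
\begin{equation}
\label{EqCorrected}
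D_\ell(S)=D(S)-\E^\zeta\Big[\frac1\ell\sum_{i=\max(0,N-\ell+1)}^{N}\gamma(S_{\zeta_i})\Big].
\end{equation}
The second estimator evaluates $D_\ell$ on the subtrees hanging from a sphere around a descent center. It then computes a posterior distribution for the source from these values. The details are in Section~\ref{SecProofMain}.

\section{Main Results}
\label{SecMain}

\subsection{Descent Center Analysis}

The descent center stays near the source on every host and at all times.

\begin{theorem}
\label{ThmCenter}
For every $\GG\in\hosts$, every source $s$, and every integer $L\ge1$,
\[
\PP_s\{\text{for some $n$, a descent center of $T_n$ is at distance at least $L$ from $s$}\}\le C L^{-L/13}.
\]
\end{theorem}

The proof is in Section~\ref{SecProofCenter}. Let $H_L(T)$ be the set of vertices of $T$ at distance less than $L$ from every descent center. Appendix~\ref{AppCors} deduces the following.

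\begin{cor}
\label{CorSet}
Let $L=\lceil 14\log(1/\epsilon)/\log\log(1/\epsilon)\rceil$, where $\epsilon$ is small enough in terms of $\Delta$. For every $\GG\in\hosts$ and every $s$, we have $|H_L(T_n)|\le\Delta^L=\epsilon^{-o(1)}$ and
\[
\PP_s\{s\in H_L(T_n)\text{ for all }n\}\ge1-\epsilon.
\]
\end{cor}

This radius has the order obtained by Khim and Loh~\cite[Corollary 2]{KL} for regular trees. It now applies to all of $\hosts$, including their asymmetric example, and the estimator is told nothing about the host.

\subsection{Likelihood Analysis}

The following is our main result. Its proof is in Section~\ref{SecProofMain}.

\begin{theorem}
\label{ThmMain}
There is a shape rule $\hat\pi$ such that, for every $\Delta\ge3$,
\[
\delta_n(\Delta):=\sup_{\GG\in\hosts}\ \sup_{s\in\GG}\ \E_s\big\|\hat\pi_{T_n}-\pi^{\GG}_{T_n}\big\|_1\longrightarrow0\qquad\text{as }n\to\infty.
\]
\end{theorem}

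The rule does not depend on $\Delta$. Because of the suprema, the host and the source may be chosen by an adversary who knows both $\hat\pi$ and $n$.

To compare confidence sets, we need a setting in which the source is a typical vertex, since an observer who knows the host could otherwise succeed by always naming one fixed vertex. A random rooted tree $(\GG,s)$ is \emph{unimodular}~\cite{AL} if
\begin{equation}
\label{EqMTP}
\E\sum_u f(\GG,s,u)=\E\sum_u f(\GG,u,s)
\end{equation}
for every nonnegative measurable $f$ that is invariant under isomorphisms. Examples are regular trees, unimodular Galton--Watson trees, and all trees that arise as local limits of finite graphs with a uniform source. An \emph{informed rule} chooses a set $H(\GG,T)$ of vertices of $T$, possibly at random, in a way that commutes with isomorphisms of the pair $(\GG,T)$.

\begin{cor}
\label{CorOptimal}
Let $(\GG,s)$ be unimodular, with $\GG\in\hosts$ almost surely. Let $\hat H_K(T)$ consist of the $K$ vertices with the largest values of $\hat\pi_T$, with ties broken at random. For all $K\le n$ and every informed rule with $|H|\le K$,
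\[
\PP\{s\in\hat H_K(T_n)\}\ge\PP\{s\in H(\GG,T_n)\}-\delta_n(\Delta).
\]
Moreover, the smallest set $\hat H_K(T_n)$ of $\hat\pi_{T_n}$-mass at least $1-\epsilon$ contains $s$ with probability at least $1-\epsilon-\delta_n(\Delta)$.
\end{cor}

Thus, in the limit, ignorance of the host costs no coverage at any set size. The proof is in Appendix~\ref{AppCors}.

\section{Two Examples of Hidden Asymmetry}
\label{SecExamples}

One might suspect that Theorem~\ref{ThmMain} holds because old vertices have revealed all their neighbors, while the degrees of young vertices hardly affect the likelihood. The second half of this explanation is false.

\begin{prop}
\label{PropLeaves}
Let $T$ be a finite subtree of the $3$-regular tree $\GG$, and let $uv$ be an edge of $T$. Suppose that at least a quarter of the vertices of $(T,u)_v$ are leaves of $T$. Form $\GG'$ from $\GG$ by joining each of these leaves to the root of a new infinite binary tree. Then, for an absolute constant $c>0$,
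\[
\frac{\pi_T^{\GG'}(v)}{\pi_T^{\GG'}(u)}\le(1-c)\,\frac{\pi_T^{\GG}(v)}{\pi_T^{\GG}(u)}.
\]
\end{prop}

The hypothesis is typical. The subtrees of a diffusion on $\GG$ that point away from the source are random binary search trees, in which about a third of the vertices are leaves~\cite{Devroye}. So the degrees at the leaves alone move the likelihood by a constant factor, however large $T$ is. This is consistent with Theorem~\ref{ThmMain} because $\GG'$ was chosen after seeing $T$. A host fixed in advance cannot anticipate where the infection will stop. Along a typical ray the stopping point is spread over many generations, so the visible degrees just behind it form a fair sample of the hidden ones. The correction~\eqref{EqCorrected} uses this sample.

The second example shows that the degrees must be restricted in some way.

\begin{prop}
\label{PropUnbounded}
There is a locally finite tree $\GG$ of minimum degree $3$, and a source $s$, such that $\E_s\|\hat\pi_{T_n}-\pi^\GG_{T_n}\|_1\ge0.9$ for every shape rule $\hat\pi$ and every $n\ge2$.
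\end{prop}

Both propositions are proved in Appendix~\ref{AppProps}.

\section{Proofs of Theorems}
\label{SecProofs}

A \emph{branch} is an infinite rooted tree in which the root has between $1$ and $\Delta$ children and every other vertex has between $2$ and $\Delta$. For a vertex $y$ of a branch, let $|y|$ be its depth, $k_y$ its number of children, $\tau_y$ the delay on the edge above it, and $t_y$ its infection time from the root. The \emph{uniform ray} $\xi_0,\xi_1,\dots$ starts at the root and always moves to a uniformly chosen child. Let $\theta(y)$ be the probability that it visits $y$. Then
\[
\sum_{|y|=i}\theta(y)=1,\qquad \theta(y)\le2^{1-|y|},
\]
and $\theta(y)\le2^{-|y|}$ if the root has at least two children.

\subsection{Proof of Theorem~\ref{ThmCenter}}
\label{SecProofCenter}

The following lemma is proved in Appendix~\ref{AppCenter}.

\begin{lem}
\label{LemRough}
For every branch $Q$, we have $\E\sup_{a\ge0}|D(Q(a))-a|\le C$.
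\end{lem}

We claim that if $\dist(s,v)=k\ge1$, then
\begin{equation}
\label{EqPair}
\PP_s\{\text{for some $n$, $v\in T_n$ and $s$ does not beat $v$ in $T_n$}\}\le C^kk^{-k/12}.
\end{equation}
We may assume $k\ge3$. Let $s=x_0,\dots,x_k=v$ be the path to $v$, and let $Z_i$ be the infection time of $x_i$. Deleting the edges of the path from $\GG$ leaves a branch $Q^i$ rooted at $x_i$, for each $0<i<k$. The variables $Y_i=\sup_a|D(Q^i(a))-a|$ are independent, and $\PP\{Y_i>\sqrt k\}\le C/\sqrt k$ by Lemma~\ref{LemRough}. At every time $t\ge Z_k$, we have $|D^{(i)}-(t-Z_i)|\le Y_i$.

Suppose that in each of the two groups of $q$ indices, fewer than $q/2$ have $Y_i>\sqrt k$. Then the first median is at least $t-Z_q-\sqrt k$, and the second is at most $t-Z_{k-q}+\sqrt k$. Hence $s$ beats $v$ at all times $t\geq Z_k$, unless $Z_{k-q}-Z_q\le2\sqrt k$. This difference is a sum of at least $q$ delays. The probability in~\eqref{EqPair} is therefore at most
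\[
2\cdot2^q\big(C/\sqrt k\big)^{q/2}+\frac{(2\sqrt k)^q}{q!},
\]
and the claim follows from $q\ge(k-2)/3$ and $q!\ge(q/e)^q$.

There are at most $\Delta^k$ vertices at distance $k$ from $s$, so
\[
\PP_s\Big\{\sup_n\rho_{T_n}(s)\ge L\Big\}\le\sum_{k\ge L}(C\Delta)^kk^{-k/12}\le CL^{-L/13}.
\]
Finally, let $o$ be a descent center of $T_n$. At least one of $o$ and $s$ fails to beat the other, so $\dist(o,s)\le\max(\rho_{T_n}(o),\rho_{T_n}(s))=\rho_{T_n}(s)$. \qed

\subsection{Proof of Theorem~\ref{ThmMain}}
\label{SecProofMain}

The plan is to place the informed observer between two others. One is given the exact infection times on a large sphere, up to a common shift, and knows more than the informed observer. The other is given noisy versions of these times, which can be computed from the shape. We show that these two reach nearly the same posterior.

We first check that the likelihood is concentrated near the source. For $v\ne s$,
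\begin{equation}
\label{EqOverlap}
\E_s\,\pi^\GG_{T_n}(v)=\sum_{T\ni s,v}\frac{\PP_s(T)\PP_v(T)}{\sum_u\PP_u(T)}\le\sum_{T\ni s,v}\min\big(\PP_s(T),\PP_v(T)\big).
\end{equation}
In each such $T$, one of $s$ and $v$ fails to beat the other. Applying~\eqref{EqPair} with each of them as the source and summing over $v$, we obtain
\begin{equation}
\label{EqTail}
\E_s\,\pi^\GG_{T_n}\big(\{v:\dist(s,v)\ge L\}\big)\le CL^{-L/13}.
\end{equation}

The next lemma, proved in Appendix~\ref{AppFine}, identifies the error of the corrected descent depth. For a branch $Q$, put
\[
W=\sum_{|y|\ge1}\theta(y)(1-\tau_y),\qquad W^r=\sum_{1\le|y|\le r}\theta(y)(1-\tau_y).
\]
Sums weighted by a unit flow play a similar role in the reconstruction problem of Evans et al.~\cite{EKPS}.

\begin{lem}
\label{LemFine}
For every branch $Q$, every integer $\ell\ge1$, and every $A\ge1$,
\[
\E\sup_{a\ge A}\big|D_\ell(Q(a))-a-W\big|\le C\Big(\frac1\ell+\frac{\ell+\log(2A)}{\sqrt A}\Big).
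\]
\end{lem}

Now fix $\GG\in\hosts$, a vertex $o$, and a radius $R$. Let $B_m$ and $\Lambda_m$ be the ball and the sphere of radius $m$ around $o$. Under $\bar\PP$, the source $s$ is uniform on $B_R$. For $m>R$, let $Z_m\in\R^{\Lambda_m}$ be the vector of infection times on $\Lambda_m$. Write $[z]$ for a vector $z$ with the mean of its coordinates subtracted, and set
\[
F_m=\big(\bar\PP\{s=v\mid[Z_m]\}\big)_{v\in B_R}.
\]
Each $x\in\Lambda_m$ is the root of a branch $(\GG,o)_x$. Let $\mathbf W,\mathbf W^r\in\R^{\Lambda_m}$ list the variables $W,W^r$ of these branches.

\begin{lem}
\label{LemRobust}
Given $\Delta$, $R$, and $\eta>0$, there is an integer $M$ with the following property. For every $(\GG,o)$, there is a level $m\in(R,M]$ determined by the rooted ball $B_M$. For every $r\ge1$, there is a map $g$ from $\R^{\Lambda_m}$ to the probability vectors on $B_R$, determined by the rooted ball $B_{M+r}$, such that
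\[
g(z)=g([z]),\qquad\|g(z)-g(z')\|_1\le\|z-z'\|_2,\qquad\bar\E\big\|F_m-g(Z_m-\mathbf W^r)\big\|_1\le\eta.
\]
\end{lem}

The noise in each coordinate is of constant order, so this is not a continuity statement. It is an analogue, for real-valued labels on arbitrary hosts, of results on robust reconstruction for spin systems on trees~\cite{JM,MNS,YP}. Our proof, in Appendix~\ref{AppRobust}, rests on log-concavity. Averaging $g$ over the automorphisms of the rooted ball preserves the three properties, so we may assume that $g$ commutes with them.

\paragraph{The rule.}
Fix $\Delta$ and $\epsilon>0$. Choose an even $R$ such that the bounds in Theorem~\ref{ThmCenter} and~\eqref{EqTail} are at most $\epsilon$ for $L=R/2$. Put $\beta=\Delta^{R+1}\ge|B_R|$ and $\eta=\epsilon/\beta^2$, and take $M$ from Lemma~\ref{LemRobust}. Choose $r$ with $\Delta^M2^{-r}\le\eta^2$. Choose $\ell$, and then $A$, so that the bound in Lemma~\ref{LemFine} is at most $\eta\Delta^{-M}$.

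Let $T$ be a finite tree and $o\in T$. Suppose that the ball of radius $M+r$ around $o$ in $T$ is isomorphic, as a rooted tree, to a ball of that radius in some member of $\hosts$. We then take the corresponding $m$ and $g$ and set
\[
\hat\pi_{T,o}=g\Big(\big(-D_\ell((T,o)_x)\big)_{x\in\Lambda_m}\Big).
\]
In all other cases, including $o\notin T$, let $\hat\pi_{T,o}$ be the point mass at $o$. Define $\hat\pi_T$ to be the average of $\hat\pi_{T,o}$ over the descent centers $o$ of $T$. This is a shape rule.

\paragraph{Comparison with the exact infection times.}
Fix $\GG\in\hosts$ and a deterministic vertex $o$, and work under $\bar\PP$. Let $t_{(n)}$ be the time of the $n$th infection, and let $t_*$ be the time at which all of $B_{M+r}$ is infected. A set of $i$ vertices has at most $\Delta i$ neighbors, so $t_{(n)}$ stochastically dominates a sum of independent exponentials with rates $\Delta i$, for $1\le i<n$. Also, $t_*$ is at most the sum of the delays in $B_{M+r}$. Hence the event $\mathcal B=\{t_{(n)}<t_*+A\}$ has probability at most $\eta/2$ for all $n\ge n_0(\Delta,\epsilon)$. We take $n_0>\Delta^{M+1}$ and assume $n\ge n_0$.

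Outside $\mathcal B$, the ball $B_{M+r}$ lies in $T_n$. For $x\in\Lambda_m$, the tree $(T_n,o)_x$ is then the branch $(\GG,o)_x$ grown for time $t_{(n)}-Z_m(x)\ge A$. Therefore
\[
-D_\ell((T_n,o)_x)=Z_m(x)-\mathbf W(x)-t_{(n)}+e_x,
\]
where $|e_x|$ is at most the supremum in Lemma~\ref{LemFine} for that branch. These suprema have total expectation at most $\eta$, and $\bar\E\|\mathbf W-\mathbf W^r\|_2^2\le\Delta^M2^{-r}\le\eta^2$. The map $g$ ignores the common shift $t_{(n)}$, so Lemma~\ref{LemRobust} gives
\begin{equation}
\label{EqClose}
\bar\E\|F_m-\hat\pi_{T_n,o}\|_1\le3\eta+2\bar\PP(\mathcal B)\le4\eta.
\end{equation}

\paragraph{Comparison with the likelihood.}
Let $\pi_{T,o}$ be $\pi_T^\GG$ conditioned on $B_R$. Under $\bar\PP$, it is the law of $s$ given $T_n=T$. Let $T_n'$ consist of $B_m$ and the first $n-|B_m|$ vertices infected outside $B_m$. Then $T_n'=T_n$ outside $\mathcal B$. Moreover, $T_n'$ is a function of $[Z_m]$ and of the delays below $\Lambda_m$, and these delays are independent of $(s,Z_m)$. Thus, for every bounded $\psi$,
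\[
\bar\E\Big[\psi(T_n',s)-\sum_v\psi(T_n',v)F_m(v)\Big]=0.
\]
Take $\psi(T,v)=\operatorname{sign}(\pi_{T,o}(v)-\hat\pi_{T,o}(v))$. Replacing $T_n'$ by $T_n$ changes the left side by at most $4\bar\PP(\mathcal B)\le2\eta$. Together with~\eqref{EqClose}, this gives
\[
\bar\E\|\pi_{T_n,o}-\hat\pi_{T_n,o}\|_1=\bar\E\Big[\psi(T_n,s)-\sum_v\psi(T_n,v)\hat\pi_{T_n,o}(v)\Big]\le6\eta.
\]
In particular, $\E_s\|\pi_{T_n,o}-\hat\pi_{T_n,o}\|_1\le6\beta\eta$ whenever $\dist(s,o)\le R$.

\paragraph{Conclusion.}
Now fix the source $s$. With probability at least $1-\epsilon$, all descent centers are within distance $R/2$ of $s$. There are at most $\beta$ vertices $o$ this close to $s$, and each satisfies
\[
\|\pi_{T_n,o}-\pi^\GG_{T_n}\|_1\le2\pi^\GG_{T_n}\big(\{v:\dist(s,v)\ge R/2\}\big).
\]
It follows that
\[
\E_s\|\hat\pi_{T_n}-\pi^\GG_{T_n}\|_1\le2\epsilon+6\beta^2\eta+2\epsilon=10\epsilon
\]
for all $\GG\in\hosts$, all $s$, and all $n\ge n_0(\Delta,\epsilon)$.

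To obtain a single rule, choose a strictly increasing sequence $n_j\ge n_0(j,1/j)$, for $j\ge3$. On trees with $n_j\le|T|<n_{j+1}$, use the rule built for $\Delta=j$ and $\epsilon=1/j$. On smaller trees, use the uniform distribution. Since the classes $\hosts$ increase with $\Delta$, this rule proves the theorem. \qed

\section{Conclusion and Future Directions}
\label{SecDiscussion}

We have shown that on trees with bounded degrees of at least three, the shape of a large infection asymptotically determines the normalized likelihood of its source. Theorem~\ref{ThmMain} is a statement about information. Our proof gives no useful rate of convergence, and the rule is not proposed for practical use. It would be interesting to find the best possible rate for $\delta_n(\Delta)$. Lemma~\ref{LemFine} suggests that it may be a negative power of $\log n$.

We also do not know how far the assumptions can be relaxed. The host in Proposition~\ref{PropUnbounded} has extremely fast degree growth, and hosts with slowly growing degrees, or with vertices of degree one or two, may behave differently. Another question is whether the result survives when the distribution of the delays is unknown as well.

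\newpage
\begin{appendices}

\section{Supporting Lemmas for Theorem~\ref{ThmCenter}}
\label{AppCenter}

\subsection{Sums over the Infected Vertices}

We adapt the idea of counting a branching process by a random characteristic~\cite{Nerman}. Our host has no self-similarity, but the weights $\theta$ compensate for this.

Let $Q$ be a branch. Suppose that each vertex $y$ carries a random right-continuous function $\chi_y:\R\to\R$, which vanishes on $(-\infty,0)$ and is determined by the delays in $Q_y$. Let $V_y$ be its total variation. We call the family \emph{admissible} if
\begin{equation}
\label{EqAdmissible}
\E V_y^2\le C\qquad\text{and}\qquad\E\sup_{u\ge b}|\chi_y(u)|\le Ce^{-cb}\qquad\text{for all $y$ and $b$.}
\end{equation}
We may assume $c\le1/2$. Let $p_a(j)=e^{-a}a^j/j!$, with $p_a(j)=0$ if $a<0$ or $j<0$. For a bounded function $f$ on $Q$, write
\[
\langle f\rangle_a=\sum_y\theta(y)f(y)\,p_a(|y|).
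\]

We will use the following bound, valid for $a\ge1$, $b\ge0$, and integers $i\ge0$:
\begin{equation}
\label{EqPoisson}
\sum_{j\in\mathbb Z}|p_{a-b}(j-i)-p_a(j)|\le\frac{4(b+i)}{\sqrt a}.
\end{equation}
It is trivial for $b>a/2$. For $b\le a/2$, note that shifting a Poisson variable $P$ of mean $\lambda=a-b$ by one moves its law by $\E|P/\lambda-1|\le\lambda^{-1/2}$ in $\ell^1$. The two laws in~\eqref{EqPoisson} arise from that of $P$ by independent shifts with means $i$ and $b$.

\begin{lem}
\label{LemRenewal}
For an admissible family, put $X(a)=\sum_y\theta(y)\chi_y(a-t_y)$ and $f(y)=\E\int\chi_y(b)\,db$. Then $\E\sup_{a\ge0}|X(a)|\le C$, and for $A\ge1$,
\[
\E\sup_{a\ge A}|X(a)-\langle f\rangle_a|\le\frac{C\log(2A)}{\sqrt A}.
\]
\end{lem}

\begin{proof}
We first take the supremum over $a\in[A,2A]$. Put $h=\lceil4\log_2(2A)\rceil$ and write
\[
X(a)=\sum_{|y|\le h}\theta(y)\chi_y(a-t_y)+\sum_{|y|=h}X_y(a),\qquad X_y(a)=\sum_{w\in Q_y\setminus\{y\}}\theta(w)\chi_w(a-t_w).
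\]
Since $\E e^{ct_y}\le2^{|y|}$ and $\chi_y$ is independent of $t_y$, the expected supremum of the absolute value of the first sum is at most $C2^he^{-cA}\le C/A$.

Let $\mathcal F$ be generated by the delays down to depth $h$. Given $\mathcal F$, the functions $X_y$ are independent. The total variation of $X_y$ on $(-\infty,2A]$ is at most
\begin{equation}
\label{EqVariation}
\sum_{w\in Q_y}\theta(w)\one\{t_w-t_y\le2A\}V_w,
\end{equation}
which is independent of $\mathcal F$. Here $V_w$ is independent of $t_w-t_y$, and $\PP\{t_w-t_y\le2A\}\le\min(1,e^{2A}2^{-(|w|-h)})$. By Minkowski's inequality, the sum~\eqref{EqVariation} has $L^2$ norm at most $CA\theta(y)$. Lemma~\ref{LemMaximal} in Appendix~\ref{AppAux} now gives
\[
\E\sup_{a\le2A}\Big|\sum_{|y|=h}\big(X_y(a)-\E[X_y(a)\mid\mathcal F]\big)\Big|\le CA\,2^{-h/2}\le C/A.
\]

It remains to study the conditional means. The density of $t_w-t_y$ at $u$ is $p_u(|w|-h-1)$, so
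\[
\E[X_y(a)\mid\mathcal F]=\sum_{w\in Q_y\setminus\{y\}}\theta(w)\int_0^\infty\E[\chi_w(b)]\;p_{a-t_y-b}(|w|-h-1)\,db.
\]
By~\eqref{EqAdmissible} and~\eqref{EqPoisson}, replacing the Poisson weight by $p_a(|w|)$ changes this by at most $C\theta(y)(t_y+h)/\sqrt A$, for all $a\ge A$. After this replacement, the sum over $y$ equals $\langle f\rangle_a$ without its terms of depth at most $h$. Those terms contribute at most $C(h+1)\max_jp_a(j)\le Ch/\sqrt A$. Since $\E t_y=h$, we have proved the required bound on $[A,2A]$.

Summing over the intervals $[2^iA,2^{i+1}A]$ gives the second assertion. For the first, take $A=1$ and note that $|\langle f\rangle_a|\le C$. On $[0,1]$, the function $|X|$ is bounded by its total variation, which is estimated as in~\eqref{EqVariation}.
\end{proof}

\subsection{The Bias Function}

\begin{lem}
\label{LemLocal}
Let $Q$ and $Q'$ be rooted trees, finite or infinite, with at most $\Delta$ children per vertex. The function $\chi^Q$ in~\eqref{EqGamma}, extended by zero to $b<0$, satisfies~\eqref{EqAdmissible}, and $0\le\gamma(Q)\le C$. If $Q$ and $Q'$ agree down to depth $r$, then $|\gamma(Q)-\gamma(Q')|\le Ce^{-cr}$.
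\end{lem}

\begin{proof}
Let $\sigma$ be the largest delay on an edge at the root, and let $\kappa$ be the height of $Q(\sigma)$. Union bounds give
\[
\PP\{\sigma>b\}\le\Delta e^{-b},\qquad\PP\{Q(b)\text{ has height at least }r\}\le\frac{(\Delta b)^r}{r!}.
\]
In particular, $Q(b)$ is finite. Taking $b=r/(e^2\Delta)$ shows that $\PP\{\kappa\ge r\}\le Ce^{-cr}$. Since $0\le\chi^Q(b)\le\kappa\one\{b<\sigma\}$, the Cauchy--Schwarz inequality gives the second condition in~\eqref{EqAdmissible}, and hence the bound on $\gamma$.

Suppose $Q$ and $Q'$ agree down to depth $r\ge1$, and use the same delays on their common part. On $\{\kappa<r\}$, the two diffusions agree up to time $\sigma$. With $\kappa'$ the height of $Q'(\sigma)$, we get
\[
|\gamma(Q)-\gamma(Q')|\le\E\big[\sigma(\kappa+\kappa')\one\{\kappa\ge r\}\big]\le Ce^{-cr}.
\]

Finally, $\chi^Q$ changes only by jumps, at times up to $\sigma$. Suppose the current infected tree $S$ has height $h$, and let $\theta^S(w)$ be the probability that a descent in $S$ visits $w$. Adding a child to $w$ changes $\chi^Q$ by at most $(h+1)\theta^S(w)$. This happens at rate at most $\Delta$, and $\sum_w\theta^S(w)=D(S)+1\le h+1$. So the sum $V$ of the absolute jumps has compensator at most $\Delta\sigma(\kappa+1)^2$, and the sum of the squared jumps has compensator at most $\Delta\sigma(\kappa+1)^3$. Therefore
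\[
\E V^2\le2\E\big[\Delta^2\sigma^2(\kappa+1)^4\big]+2\E\big[\Delta\sigma(\kappa+1)^3\big]\le C.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{LemRough}}
\label{AppRough}

We couple a descent in $S=Q(a)$ with the uniform ray $\xi$ of $Q$. Let $\xi_{N'}$ be the last vertex of the ray in $S$. Let $\zeta$ follow $\xi$ up to step $N'$ and then continue by an independent descent in $S$. If $j\ge1$ of the $k$ children of a vertex lie in $S$, then a path that is still following $\xi$ moves to each of them with probability $1/k+(1-j/k)/j=1/j$. Hence $\zeta$ is a descent in $S$.

Let $j_y(b)$ be the number of children of $y$ in $Q_y(b)$. For $y\in S$, we have $S_y=Q_y(a-t_y)$ and
\begin{equation}
\label{EqExit}
\PP^\xi\{\xi_{N'}=y\}=\theta(y)\Big(1-\frac{j_y(a-t_y)}{k_y}\Big).
\end{equation}
Splitting $N$ into $N'$ and $N-N'$ therefore gives
\begin{equation}
\label{EqSplit}
D(Q(a))=X_0(a)+X_1(a),
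\end{equation}
where
\[
X_0(a)=\sum_{|y|\ge1}\theta(y)\one\{t_y\le a\},\qquad X_1(a)=\sum_y\theta(y)\chi^{Q_y}(a-t_y).
\]
Lemmas~\ref{LemRenewal} and~\ref{LemLocal} show that $\E\sup_aX_1(a)\le C$.

To treat $X_0$, let $y^-$ be the parent of $y$, and put $M_y(a)=\one\{t_y\le a\}-(t_y\wedge a-t_{y^-}\wedge a)$. These are martingales without common jumps, so they are orthogonal. They satisfy $M_y(\infty)=1-\tau_y$ and $\E(M_y(\infty)-M_y(A))^2=\PP\{t_y>A\}\le|y|/A$. Along every ray, the terms $t_y\wedge a-t_{y^-}\wedge a$ sum to $a$. Thus $X_0(a)-a=\sum_y\theta(y)M_y(a)$ is an $L^2$-bounded martingale with limit $W$. Since $\sum_y\theta(y)^2|y|\le C$, Doob's inequality gives
\begin{equation}
\label{EqDoob}
\E\sup_{a\ge0}|X_0(a)-a|^2\le C,\qquad\E\sup_{a\ge A}|X_0(a)-a-W|^2\le C/A.
\end{equation}
The first of these bounds completes the proof. \qed

\section{Supporting Lemmas for Theorem~\ref{ThmMain}}

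\subsection{Proof of Lemma~\ref{LemFine}}
\label{AppFine}

We keep the notation of Appendix~\ref{AppRough}. Put $f(y)=\gamma(Q_y)$. Let $f_\ell(y)$ be $1/\ell$ times the sum of $f$ over $y$ and its ancestors at distance less than $\ell$. We make two changes to the correction term in~\eqref{EqCorrected}.

First, we let the window of $\ell$ vertices end at $N'$ instead of $N$. This affects at most $2(N-N')$ bounded terms, so it changes the correction by at most $CX_1(a)/\ell$.

Second, we replace each $\gamma(S_y)$ by $f(y)$. Let $r_y(b)$ be the largest $r$ such that $Q_y(b)$ contains all of $Q_y$ down to depth $r$. By Lemma~\ref{LemLocal}, the change is at most $CX_2(a)/\ell$, where
\[
X_2(a)=\sum_{y\in Q(a)}\theta(y)\,e^{-c\,r_y(a-t_y)}.
\]
The functions $e^{-cr_y(b)}\one\{b\ge0\}$ are admissible. Indeed, they are bounded and nonincreasing on $[0,\infty)$, and $\PP\{r_y(b)<r\}\le(2\Delta)^re^{-b/2}$, where we may take $r=\lfloor b/(4\log(2\Delta))\rfloor$.

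By~\eqref{EqExit}, the correction has now become
\[
X_3(a)=\E^\xi f_\ell(\xi_{N'})=\sum_{y\in Q(a)}\theta(y)\Big(1-\frac{j_y(a-t_y)}{k_y}\Big)f_\ell(y).
\]
The function $(1-j_y(b)/k_y)f_\ell(y)$ is bounded and nonincreasing on $[0,\infty)$, with mean $e^{-b}f_\ell(y)$. So this family is admissible, with constants that do not depend on $\ell$, and its expected integral is $f_\ell(y)$. Moreover,
\[
\langle f_\ell\rangle_a=\frac1\ell\sum_{i=0}^{\ell-1}\sum_w\theta(w)f(w)\,p_a(|w|+i),
\]
so $|\langle f_\ell\rangle_a-\langle f\rangle_a|\le C\ell/\sqrt a$ by~\eqref{EqPoisson}. Combining these estimates with~\eqref{EqSplit}, we have, for $a\geq1$,
\begin{align*}
|D_\ell(Q(a))-a-W|\le{}&|X_0(a)-a-W|+|X_1(a)-\langle f\rangle_a|+|X_3(a)-\langle f_\ell\rangle_a|\\
&+\frac{C(X_1(a)+X_2(a))}{\ell}+\frac{C\ell}{\sqrt a}.
\end{align*}
The lemma follows from~\eqref{EqDoob} and Lemma~\ref{LemRenewal}. \qed

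\subsection{Proof of Lemma~\ref{LemRobust}}
\label{AppRobust}

\paragraph{Step 1: A level at which the posterior barely changes.}
For $m>R$, the vector $[Z_{m+1}]$ is a function of $[Z_m]$ and of fresh delays. Hence $F_m$ is also the law of $s$ given $([Z_i])_{i\ge m}$, and $(F_m)_{m>R}$ is a reverse martingale under $\bar\PP$. Its increments are orthogonal, and $\|F_m\|_2\le1$.

Let $J$ be a large integer, chosen in Step 4, and put $M=R+1+3J$. Among the levels $m=R+1+3j$ with $0\le j<J$, at least one satisfies $\bar\E\|F_m-F_{m+3}\|_2^2\le1/J$. Take the least such $m$, which is determined by $B_M$. Since $\PP_o\le|B_R|\bar\PP$,
\begin{equation}
\label{EqLevel}
\E_o\|F_m-F_{m+3}\|_2^2\le\delta:=|B_R|/J.
\end{equation}

\paragraph{Step 2: An approximation with small gradient.}
Let $\Phi(z)$ be the expected value of $F_{m+3}$ when the times on $\Lambda_m$ equal $z$ and three generations of fresh delays are added. Then $\Phi=(\Phi_v)_{v\in B_R}$ takes values in the probability vectors, and $\Phi(z)=\Phi([z])$. As $F_m$ is a function of $Z_m$, inequality~\eqref{EqLevel} reads
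\[
\E_o\|F_m-\Phi(Z_m)\|_2^2+\sum_v\E_o\Var\big(F_{m+3}(v)\mid Z_m\big)\le\delta.
\]
By Lemma~\ref{LemFisher}, each $\Phi_v$ is continuously differentiable with bounded gradient, and
\begin{equation}
\label{EqGradient}
\sum_v\E_o\|\nabla\Phi_v(Z_m)\|_2^2\le C\delta.
\end{equation}
The constant does not depend on the dimension $|\Lambda_m|$.

\paragraph{Step 3: A function with small gradient can be predicted from noisy data.}
For $x\in\Lambda_m$, let $\theta_x$ denote the weights of the branch $(\GG,o)_x$, and let $I_x$ be the set of its vertices of depth less than $r$. For $w\in I_x$, let $\bar\tau_w$ be the average delay on the $k_w\ge2$ edges from $w$ to its children. Let $(\nu_x)_{x\in\Lambda_m}$ be independent standard normal variables, independent of everything else. Collect the variables $\nu_x$ and $\bar\tau_w$ into a vector $\omega$. It is independent of $Z_m$, and its density on the convex set $\{\bar\tau_w>0\text{ for all }w\}$ is proportional to $e^{-\Psi}$, where
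\[
\Psi(\omega)=\sum_x\frac{\nu_x^2}{2}+\sum_w\big(k_w\bar\tau_w-(k_w-1)\log\bar\tau_w\big).
\]
The Hessian of $\Psi$ is diagonal, with entries $1$ and $(k_w-1)/\bar\tau_w^2$. Define an affine map $\Xi$ and a noisy observation $Y$ by
\[
\Xi(\omega)_x=\nu_x+\sum_{w\in I_x}\theta_x(w)(\bar\tau_w-1)=\nu_x-\mathbf W^r(x),\qquad Y=[Z_m+\Xi(\omega)].
\]

Under $\PP_o$, the vector $[Z_m]$ is the image of independent exponential variables under a linear map onto the zero-sum hyperplane. By the Pr\'ekopa--Leindler theorem (see~\cite{BL}), it has a log-concave density $p$ on this hyperplane. Given $Y=y$, the vector $\omega$ has density proportional to $e^{-\Psi(\omega)}p(y-[\Xi(\omega)])$, and $\Phi_v(Z_m)=\Phi_v(y-\Xi(\omega))$. We apply the Brascamp--Lieb inequality (Lemma~\ref{LemBL}) to this conditional law and then average over $Y$:
\begin{align*}
\E_o\Var_o\big(\Phi_v(Z_m)\mid Y\big)&\le\E_o\sum_x\big(\partial_x\Phi_v(Z_m)\big)^2\Big(1+\sum_{w\in I_x}\frac{\theta_x(w)^2\,\bar\tau_w^2}{k_w-1}\Big)\\
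&\le4\,\E_o\|\nabla\Phi_v(Z_m)\|_2^2.
\end{align*}
The last step uses the independence of $\omega$ and $Z_m$, together with $\E\bar\tau_w^2\le3/2$ and $\sum_w\theta_x(w)^2\le2$. Put $g_0(Y)=\E_o[\Phi(Z_m)\mid Y]$. By Step 2 and~\eqref{EqGradient}, we have $\E_o\|F_m-g_0(Y)\|_2^2\le C\delta$. Hence
\begin{equation}
\label{EqUnderO}
\E_o\|F_m-g_0(Y)\|_1\le C|B_R|/\sqrt J,
\end{equation}
uniformly in $r$.

\paragraph{Step 4: Changing the source and removing the normal variables.}
Given $[Z_{R+1}]$, the law of $([Z_m],Y)$ is the same for all sources in $B_R$. So there is a function $\psi$ with values in $[0,2]$ such that
\[
\E_v\|F_m-g_0(Y)\|_1=\E_v\,\psi([Z_{R+1}])\qquad\text{for all }v\in B_R.
\]
Each coordinate of $Z_{R+1}$ contains a delay that appears in no other coordinate. Thus $[Z_{R+1}]$ has a density under every $\PP_v$. Under $\PP_o$, the density of $Z_{R+1}$ is positive on the whole positive orthant, so that of $[Z_{R+1}]$ is positive on the whole hyperplane. Hence the law of $[Z_{R+1}]$ under $\PP_v$ is absolutely continuous with respect to its law under $\PP_o$.

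Up to isomorphism, there are only finitely many pairs $(B_{R+1},v)$. By~\eqref{EqUnderO}, we can therefore choose $J=J(\Delta,R,\eta)$ so large that $\bar\E\|F_m-g_0(Y)\|_1\le\eta$.

Finally, set $g(z)=\E\,g_0([z+\nu])$. This map is determined by $B_{M+r}$ and satisfies $g(z)=g([z])$. Jensen's inequality gives $\bar\E\|F_m-g(Z_m-\mathbf W^r)\|_1\le\eta$. The Lipschitz bound holds because the densities of $z+\nu$ and $z'+\nu$ are at $L^1$ distance at most $\|z-z'\|_2$. \qed

\section{Proofs of Corollaries}
\label{AppCors}

\subsection{Proof of Corollary~\ref{CorSet}}

The set $H_L(T_n)$ lies in a ball of radius $L-1$, so it has at most $\Delta^L$ vertices. As $\epsilon\to0$, our choice of $L$ satisfies $L\log L=(14+o(1))\log(1/\epsilon)$. The bound in Theorem~\ref{ThmCenter} is therefore at most $\epsilon$ when $\epsilon$ is small. \qed

\subsection{Proof of Corollary~\ref{CorOptimal}}

For an informed rule $H$, apply~\eqref{EqMTP} to
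\[
f(\GG,s,u)=\sum_{|T|=n}\PP_s(T)\,\pi_T^\GG(u)\,\PP\{s\in H(\GG,T)\},
\]
where the last probability refers only to the randomness of the rule. Since $\PP_u(T)\pi^\GG_T(s)=\PP_s(T)\pi^\GG_T(u)$, we obtain
\[
\PP\{s\in H(\GG,T_n)\}=\E\,\pi^\GG_{T_n}\big(H(\GG,T_n)\big).
\]
Crane and Xu~\cite{CX} use the same link between credible sets and confidence sets for growing trees. The identity also applies to the sets built from $\hat\pi$. Now $\hat\pi_T(\hat H_K)\ge\hat\pi_T(H)$ whenever $|H|\le K$, and the masses that $\hat\pi_T$ and $\pi_T^\GG$ give to any set differ by at most $\frac12\|\hat\pi_T-\pi_T^\GG\|_1$. Both assertions follow by taking expectations. \qed

\section{Proofs of Propositions in Section~\ref{SecExamples}}
\label{AppProps}

\subsection{Proof of Proposition~\ref{PropLeaves}}

We first write the likelihood as an integral. Let $\partial T$ be the set of host edges leaving $T$, and let $\deg$ denote the degree in the host. The diffusion stays in state $T$ for mean time $1/|\partial T|$. So $\PP_u(T)/|\partial T|$ is the integral over $t$ of the probability that the infected set at time $t$ is $T$. Let $a_x$ be the age of $x$ at time $t$, so that $a_u=t$. An edge of $T$ from $x$ to its child $y$ contributes the density $e^{-(a_x-a_y)}$, and an edge of $\partial T$ at $x$ contributes the probability $e^{-a_x}$. Substituting $r_x=e^{-a_x}$ gives
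\[
\PP_u(T)=|\partial T|\int r_u^2\prod_{x\in T}r_x^{\deg(x)-3}\,dr,
\]
where the integral is over all $r\in[0,1]^T$ that increase away from $u$.

We now work in $\GG'$. Put $m=|(T,u)_v|$ and $m'=|T|-m$, and let $\mathcal L$ be the set of modified leaves. Let $f_v(r)$ be the integral of $\prod_{x\in\mathcal L}r_x$ over the increasing labelings of $(T,u)_v$ with values in $[r,1]$. Let $f_u(r)$ be the volume of the set of increasing labelings of $(T,v)_u$ with values in $[r,1]$. Then
\[
f_u(r)\propto(1-r)^{m'},\qquad f_v(r)\propto(1-r)^m\phi(r),\qquad\phi(r)=\E\prod_{x\in\mathcal L}\big(r+(1-r)U_x\big),
\]
where $U$ is a uniform increasing labeling of $(T,u)_v$ with values in $[0,1]$. Consequently,
\begin{equation}
\label{EqRatio}
\frac{\PP_v(T)}{\PP_u(T)}=\frac{\int_0^1r^2f_v'f_u\,dr}{\int_0^1r^2f_u'f_v\,dr}=\frac1{m'}\Big(m-\int(1-r)\frac{\phi'(r)}{\phi(r)}\,\mu(dr)\Big),
\end{equation}
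where $\mu$ is the probability measure with density proportional to $r^2(1-r)^{m'-1}f_v(r)$. In $\GG$, the same formula holds with $\phi=1$, and the ratio is $m/m'$.

Differentiation gives $\phi'/\phi\ge\tilde\E\sum_{x\in\mathcal L}(1-U_x)$, where $\tilde\PP$ is the law of $U$ tilted by the product that defines $\phi(r)$. The unordered values of $U$ are distributed as $m$ independent uniform variables. Hence $\phi(r)\ge\E\prod_xU_x=2^{-m}$, and so $\tilde\PP\le2^m\PP$. The event that at least $m/8$ of the values exceed $1-2^{-24}$ has probability at most $2^m2^{-3m}$. Its tilted probability is thus at most $1/2$. Since $|\mathcal L|\ge m/4$, we get $\phi'/\phi\ge2^{-28}m$.

Finally, $\mu$ is the $\mathrm{Beta}(3,m')$ law tilted by the decreasing function $f_v$. Therefore $\int(1-r)\,d\mu\ge m'/(m'+3)\ge1/4$. By~\eqref{EqRatio}, the proposition holds with $c=2^{-30}$. \qed

\subsection{Proof of Proposition~\ref{PropUnbounded}}

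Root $\GG$ at $s$, and give each vertex of depth $i$ exactly $d_i$ children. Here $d_0=3$ and $d_i=100^iN_i^2$ for $i\ge1$, where $N_i=d_0\cdots d_{i-1}$ is the number of vertices of depth $i$. Call a diffusion \emph{straight} if every new vertex is a child of the previous one.

Suppose a diffusion from some vertex has been straight so far, and its last vertex has depth $i\ge1$. Apart from the $d_i$ children of that vertex, it has at most $1+d_0+\dots+d_{i-1}\le2N_i$ uninfected neighbors. So a diffusion from depth $j\ge1$ fails to be straight with probability at most $\sum_{i\ge j}2N_i/d_i\le3\cdot100^{-j}/N_j$. A diffusion from $s$ fails to be straight with probability at most $0.01$.

A straight diffusion from $v\neq s$ never reaches $s$. By~\eqref{EqOverlap}, which holds on any host,
\[
\E_s\big[1-\pi^\GG_{T_n}(s)\big]\le\sum_{v\ne s}\PP_v\{s\in T_n\}\le3\sum_{j\ge1}100^{-j}<0.04.
\]
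If the diffusion from $s$ is straight, then $T_n$ is a path with $s$ at one end. A shape rule gives the two ends equal mass, so $\E_s\hat\pi_{T_n}(s)\le0.51$. The expected $\ell^1$ distance is therefore at least $2(0.96-0.51)=0.9$. \qed

\section{Auxiliary Lemmas}
\label{AppAux}

The first lemma is a standard symmetrization bound.

\begin{lem}
\label{LemMaximal}
Let $f_1,\dots,f_k$ be independent random right-continuous functions on $(-\infty,A]$ that vanish on $(-\infty,0)$ and have total variations $V_1,\dots,V_k$. Then
\[
\E\sup_a\Big|\sum_i\big(f_i(a)-\E f_i(a)\big)\Big|\le4\Big(\sum_i\E V_i^2\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
By symmetrization, the left side is at most $2\E\sup_a|\sum_i\varepsilon_if_i(a)|$, where the $\varepsilon_i$ are independent uniform signs. Condition on the $f_i$. We can write $f_i(a)=V_i\E[\sigma_i\one\{U_i\le a\}]$, where $U_i$ has law $|df_i|/V_i$ and $\sigma_i$ is the sign of $df_i$ at $U_i$. By Jensen's inequality, it suffices to bound $\E\sup_a|\sum_i\varepsilon_i\sigma_iV_i\one\{U_i\le a\}|$. Given the $U_i$, this is the maximum of the partial sums of independent centered variables, taken in increasing order of $U_i$. Doob's inequality bounds its mean by $2(\sum_iV_i^2)^{1/2}$. Averaging over the $f_i$ completes the proof.
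\end{proof}

The second lemma is a bound of Cram\'er--Rao type. A single exponential delay has infinite Fisher information with respect to shifts, which is why we use three generations.

\begin{lem}
\label{LemFisher}
Consider a finite rooted forest with at most $\Delta$ children per vertex, in which all leaves have depth $3$. Infect each root $x$ at time $z_x$, and let $Z'$ be the vector of infection times of the leaves. If $F$ is bounded and measurable, then $\Phi(z)=\E F(Z')$ is continuously differentiable, and $\|\nabla\Phi(z)\|_2^2\le C\Var F(Z')$.
\end{lem}

\begin{proof}
First consider one tree, whose root has $k$ children and is infected at time $t$. The density of the leaf times at $z'=(z'_w)$ is
\[
q_t(z')=\exp\Big(kt-\sum_wz'_w\Big)I(t),\qquad I(t)=\int_{K(t)}\exp\Big(\sum_y(k_y-1)u_y\Big)du.
\]
Here $y$ ranges over the at most $2\Delta^2$ vertices of depth $1$ or $2$, and $K(t)$ is the set of $u$ for which the times increase along every path from the root to a leaf. The function $I$ is nonincreasing, and it is positive exactly when $t<z_*:=\min_wz'_w$. It is a product, over the children of the root, of integrals of continuous functions over $[t,\infty)$. So it is continuously differentiable.

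For $t<t'<z_*$, consider the increasing map that sends $[t,z_*]$ affinely onto $[t',z_*]$ and fixes $[z_*,\infty)$. Applied to each coordinate, it maps $K(t)$ onto $K(t')$ and does not decrease the integrand. Bounding its Jacobian from below gives
\[
I(t')\ge\Big(\frac{z_*-t'}{z_*-t}\Big)^{2\Delta^2}I(t),\qquad\text{and hence}\qquad|\partial_t\log q_t|\le\Delta+\frac{2\Delta^2}{z_*-t}.
\]
Under $q_t$, the variable $z_*-t$ is the minimum of at most $\Delta^3$ variables with law $\mathrm{Gamma}(3,1)$. Thus $\E(z_*-t)^{-2}\le\Delta^3/2$, and the score $\partial_t\log q_t$ has second moment at most $C$. Since $\partial_tq_t=0$ wherever $q_t=0$, it follows that $\partial_tq_t\in L^1$. The $q_t$ are translates of one another, so $t\mapsto q_t$ is continuously differentiable as a map into $L^1$. In particular, the score has mean zero.

For the forest, the density is a product. Hence $\Phi$ is continuously differentiable and $\partial_x\Phi=\operatorname{Cov}(F(Z'),S_x)$, where the scores $S_x$ are independent and centered, with variances at most $C$. Therefore
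\[
\|\nabla\Phi\|_2^2=\operatorname{Cov}\Big(F(Z'),\sum_x(\partial_x\Phi)S_x\Big)\le\big(C\Var F(Z')\big)^{1/2}\,\|\nabla\Phi\|_2.\qedhere
\]
\end{proof}

The last lemma is the Brascamp--Lieb variance inequality, in the form we need.

\begin{lem}
\label{LemBL}
Let $\Omega\subset\R^N$ be open and convex. Let $\Psi\in C^2(\Omega)$ have positive definite Hessian, with $\int_\Omega(1+\|(\nabla^2\Psi)^{-1}\|)e^{-\Psi}<\infty$. Let $p$ be a log-concave density on a Euclidean space, and let $\mathcal A$ be an affine map from $\R^N$ onto that space. Suppose $\mu$ is a probability measure on $\Omega$ with density proportional to $e^{-\Psi}\,(p\circ\mathcal A)$. Then, for every bounded $C^1$ function $f$ with bounded gradient,
\[
\Var_\mu f\le\int\big\langle(\nabla^2\Psi)^{-1}\nabla f,\nabla f\big\rangle\,d\mu.
\]
\end{lem}

\begin{proof}
Suppose first that $p$ is smooth and positive. The inequality of Brascamp and Lieb~\cite[Theorem 4.1]{BL}, in its version for convex domains~\cite{BobLed}, gives the bound with the Hessian of $\Psi-\log(p\circ\mathcal A)$ in place of $\nabla^2\Psi$. That Hessian is at least $\nabla^2\Psi$, so the claim follows. In general, convolve $p$ with Gaussian kernels whose variances tend to zero. The resulting densities are smooth, positive, log-concave, and uniformly bounded, and they converge to $p$ almost everywhere. Dominated convergence completes the proof.
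\end{proof}

\end{appendices}
\end{document}
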